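# A Short Proof of the Mean-Square Stability Criterion for Structured Stochastic Uncertainty in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal linear time-invariant (LTI) system is placed in feedback with possibly correlated white-noise gains and is driven by independent additive noise. Filo and Bamieh showed that this loop is Mean-Square Stable (MSS) exactly when an equivalent forward block has finite $H^2$ norm and a loop gain operator has spectral radius below one. We give a short, self-contained proof for both the Itô and the Stratonovich interpretations. The criterion is read off from one identity for the peak variance, and the conversion between interpretations follows from one expansion of the output increment. Signals are adapted and mean-square continuous. In the Itô case, the impulse response is measurable and locally bounded. In the Stratonovich case, it is right-continuous, locally of bounded variation, and Lipschitz near zero. These classes contain those of the original theorem, and the second also allows jumps at positive delays.

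## I. INTRODUCTION

Noise in the parameters of a linear system can make its variance diverge even when the nominal dynamics are stable. A common model collects the nominal dynamics in an LTI block $\mathcal M$ with impulse response $M$, and the noisy parameters in a diagonal feedback gain:

$$
y=\mathcal M\,du,\qquad du=dw+dr,\qquad dr=d\Gamma\diamond y. \tag{1}
$$

Here $(\mathcal M\,du)(t)=\int_0^tM(t-\tau)\,du(\tau)$. The disturbance $w$ and the entries of $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ are Wiener processes. The symbol $\diamond$ stands for the Itô interpretation $\diamond_I$ or the Stratonovich interpretation $\diamond_S$. No state space realization is assumed.

Filo and Bamieh [1, Thm. 2] characterized the MSS of (1), building on their discrete-time theory [2]. Their proof has two parts. The first converts the Stratonovich loop to an Itô loop by estimating nine error sums, with the help of a moment bound on the quadratic variation of $y$. The second studies the feedback loop satisfied by the covariances. There, necessity uses a Perron–Frobenius eigenmatrix, a truncated loop gain operator, a perturbation lemma, and a separate argument at spectral radius one.

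Several related models have been treated by other means. Early criteria cover a single white gain [3] and state space systems with uncorrelated gains [4]. Itô delay equations have been analyzed with the renewal theorem in the scalar case [5] and with the Paley–Wiener theorem in the vector case [6]. Briat [7] obtains a spectral radius test for evolution equations from positive semigroup theory. As for the conversion, a regular Volterra kernel maps semimartingales to semimartingales [8], so the usual correction formula applies if $u$ is assumed to be a semimartingale. That assumption is not part of the definition by partition sums used in [1]. We know of no proof of the full criterion other than the one in [1].

Our aim is to shorten both parts. We keep the loop transformation and the covariance equations of [1], which are rederived below, and rely on two observations.

- The output $y$ is a superposition of delayed copies of $u$, and only the undelayed copy correlates with the present noise increment. This leaves two error sums and requires no quadratic variation bound.
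- The peak variance of $du$ equals the trace of a Neumann series in the loop gain operator. This gives necessity and sufficiency together, including the critical case.

Both have precedents. That only the undelayed term produces a correction is known from Wong–Zakai limits for delay equations [9] and Volterra equations [10]. The second observation is a matrix form of the classical calculation of the mass of a renewal measure [11, Ch. XI]. We also borrow the argument of the Saks–Henstock lemma [12]. The only results used without proof are textbook facts.

Sections II and III fix the notation and the problem. Section IV states the results, and Section V illustrates them. The proofs occupy Sections VI and VII and Appendix A.

## II. Preliminaries and Notation

We work on a probability space with a filtration $(\mathcal F_t)$ satisfying the usual conditions. The symbol $|\cdot|$ denotes the Euclidean or spectral norm, and $\|x\|_p:=(\mathbb E|x|^p)^{1/p}$. We write $^*$ for the transpose and $\star$ for convolution on $[0,t]$. Matrices are ordered in the semidefinite sense.

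**1) Signals.** A *signal* is an adapted, mean-square continuous, $\mathbb R^n$-valued process that vanishes for $t\le0$. Signals that agree almost surely at each time are identified. Predictable versions are used inside integrals.

**2) Variances & Covariances.** For a signal $y$ and a differential $du$, set

$$
\mathbf Y(t):=\mathbb E[y(t)y^*(t)],\qquad
\mathbf U(t):=\lim_{h\downarrow0}\frac1h\,\mathbb E\big[(u(t+h)-u(t))(u(t+h)-u(t))^*\big]. \tag{2}
$$

The second formula spells out $\mathbb E[du\,du^*]=\mathbf U\,dt$. The covariance $\mathbf R$ of $dr$ is defined in the same way. Lowercase bold letters denote traces, and $\|\mathbf u\|_\infty:=\sup_t\mathbf u(t)$.

**3) Partitions & Increments.** On a partition $0=t_0<\dots<t_N=t$, write
$$\Delta_k:=t_{k+1}-t_k,\qquad u_k:=u(t_k),\qquad \tilde u_k:=u_{k+1}-u_k.$$
Limits of sums are taken over arbitrary deterministic partitions as the mesh tends to zero, with $t$ fixed. The symbols $O$ and $o$ are uniform in $k$.

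**4) Itô Integrals.** A Wiener process $m$ with covariance rate $\Sigma$ is continuous, is adapted, and starts at zero. Its increment over $[s,t]$ is independent of $\mathcal F_s$ and has law $\mathcal N(0,\int_s^t\Sigma)$. For bounded $\Sigma$ and square-integrable predictable $f$,

$$
\mathbb E\Big[\Big(\int_0^tf\,dm\Big)\Big(\int_0^tf\,dm\Big)^*\Big]=\int_0^t\mathbb E[f\Sigma f^*]\,d\tau, \tag{3}
$$

$$
\Big\|\int_0^tf\,dm\Big\|_p^2\le C\int_0^t\|f\|_p^2\,d\tau\qquad(p=2,4). \tag{4}
$$

Equation (3) is the Itô isometry. Inequality (4) is the Burkholder–Davis–Gundy inequality followed by Minkowski's inequality [13, Ch. 3].

**5) Hadamard Product.** The entrywise product is $A\circ B$. It is positive semidefinite when $A$ and $B$ are (Schur's theorem). For a vector $x$, we have $\operatorname{diag}(x)\,A\operatorname{diag}(x)=A\circ xx^*$.

## III. Problem Formulation

### A. The Feedback Interconnection

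- **Assumption 1.** $M:[0,\infty)\to\mathbb R^{n\times n}$ is measurable and locally bounded.
- **Assumption 2.** $\gamma=(\gamma_1,\dots,\gamma_n)^*$ is a Wiener process with constant covariance rate $\mathbf\Gamma\ge0$.
- **Assumption 3.** $w$ is a Wiener process with bounded, nondecreasing covariance rate $\mathbf W(t)\ge0$.
- **Assumption 4.** $\gamma$ and $w$ are uncorrelated, in the sense that $(\gamma,w)$ is a Wiener process with block diagonal covariance rate.

Assumption 4 makes $\gamma$ and $w$ independent, which is how it is used in [1, Sec. VII-B]. We take the right-continuous version of $\mathbf W$ and write $\bar{\mathbf W}:=\lim_{t\to\infty}\mathbf W(t)$. For the Stratonovich interpretation, Assumption 1 is strengthened as follows.

- **Assumption 1′.** $M$ is right-continuous, has bounded variation on bounded intervals, and is Lipschitz on $[0,\epsilon]$ for some $\epsilon>0$.

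The corresponding assumptions of [1] imply these. In particular, [1] requires $M$ to be Lipschitz everywhere in the Stratonovich case.

A *solution* of (1) is a triple of signals $(y,u,r)$ satisfying its integrated form. For $\diamond_I$, the integrals are Itô integrals. For $\diamond_S$, they are the mean-square limits used in [1]:

$$
y(t)=\lim\sum_kM(t-t_k)\tilde u_k,\qquad
r(t)=\lim S_N(t),\quad S_N(t):=\sum_k\tilde\Gamma_k\frac{y_k+y_{k+1}}2. \tag{5}
$$

### B. Mean-Square Stability

**Definition 1.** The loop is *MSS* if there is a constant $c$ such that, for every $w$ satisfying Assumptions 3 and 4,
$$\max\{\|\mathbf u\|_\infty,\|\mathbf r\|_\infty,\|\mathbf y\|_\infty\}\le c\,\|\mathbf w\|_\infty.$$

## IV. Main Results

### A. Conversion from the Stratonovich to the Itô Interpretation

Put $M_0:=M(0)$ and $G:=\frac12M_0\circ\mathbf\Gamma$. Let $\mathcal H$ be the LTI system whose impulse response solves

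$$
H=M+(MG)\star H. \tag{6}
$$

Thus $H=M+(MG)\star M+\cdots$. On a bounded interval the $k$th term is $O(C^k/k!)$, so $H$ is locally bounded. If $M$ is exponentially bounded, for instance Lipschitz, then $\mathcal H$ has the transfer function $(I-M(s)G)^{-1}M(s)$ given in [1].

With any signal $y$ we associate the signal $v$ defined by

$$
dv:=dw+d\Gamma\diamond_Iy. \tag{7}
$$

**Theorem 1** (cf. [1, Thm. 1]). *Under Assumptions 1′ and 2–4, the following are equivalent for signals $y$, $r$ and $u=w+r$.*

- *(a) They solve (1) in the Stratonovich sense.*
- *(b) $du=dv+Gy\,dt$ and $y=\mathcal M\,du$.*
- *(c) $du=dv+Gy\,dt$ and $y=\mathcal H\,dv$.*

*Exactly one triple of signals has these properties.*

### B. Conditions for Mean-Square Stability

Let $F$ be the impulse response of the *equivalent forward block*: $F:=M$ for $\diamond_I$, and $F:=H$ for $\diamond_S$. When $\|F\|_{H^2}^2:=\int_0^\infty\operatorname{tr}(FF^*)\,d\tau$ is finite, the *loop gain operator* is

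$$
\mathbb L(X):=\mathbf\Gamma\circ\int_0^\infty F(\tau)XF^*(\tau)\,d\tau.
$$

**Theorem 2** (cf. [1, Thm. 2]). *Let Assumptions 1–4 hold, with Assumption 1′ in the Stratonovich case. The loop (1) is MSS if and only if*

1. *$\|F\|_{H^2}<\infty$, and*
2. *the spectral radius satisfies $\rho(\mathbb L)<1$.*

The proof is valid whether $\mathbb L$ acts on symmetric matrices or on all matrices.

## V. Application to State Space Models & Delays

The response $M(t)=Ce^{At}B$ satisfies Assumption 1′ for every $A$. Variation of constants gives $H(t)=Ce^{(A+BGC)t}B$, which recovers the corrected state matrix of [1, Sec. V].

For a response with a jump, take $n=1$, $\mathbf\Gamma=\sigma^2>0$ and $M=\mathbf 1_{[0,a)}$, so that $y(t)=u(t)-u(t-a)$. The Itô loop is MSS exactly when $\sigma^2a<1$.

In the Stratonovich loop, $G=\sigma^2/2$ and $H\ge0$. Let $x(t):=1+G\int_0^tH$ for $t\ge0$, and $x(t):=0$ for $t<0$. Equation (6) reads $H(t)=x(t)-x(t-a)$. Hence $H^2=2xH-x^2+x(\cdot-a)^2$, and

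$$
\int_0^TH^2\,dt=\frac{x(T)^2-1}{G}-\int_{T-a}^Tx^2\,dt.
$$

If $Ga<1$, the series for $H$ gives $x(\infty)=1/(1-Ga)$, so $\|H\|_{H^2}^2=a/(1-Ga)$. Since $H$ increases with $G$, the norm is infinite when $Ga\ge1$. The Stratonovich loop is therefore MSS exactly when $\sigma^2a<2/3$.

## VI. The Conversion Technique

Assumptions 1′ and 2–4 are in force in this section.

### A. The Forward Block as a Superposition of Delays

Let $\mu$ be the matrix-valued measure with $\mu([0,t])=M(t)$. For any signal $u$,

$$
\sum_kM(t-t_k)\tilde u_k=\int_{[0,t]}\mu(d\tau)\sum_{k:\,t_k\le t-\tau}\tilde u_k.
$$

The inner sum telescopes to the value of $u$ at a node within one mesh length of $t-\tau$. By mean-square continuity, the first limit in (5) exists and equals

$$
(\mathcal M\,du)(t)=\int_{[0,t]}\mu(d\tau)\,u(t-\tau). \tag{8}
$$

When $du=dv+Gy\,dt$, the same sums converge to $\mathcal M\,dv+(MG)\star y$, with the first term an Itô integral. This follows from (3) and dominated convergence, because $M$ is locally bounded and continuous almost everywhere.

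### B. Expansion of the Output Increment

**Proposition 1.** *Let $(p,q)$ be $(4/3,1)$ or $(4,2)$. Let $u$ be a signal that is continuous in $L^p$, and let $y=\mathcal M\,du$. Suppose that*

$$
\tilde u_k=\tilde w_k+\tilde\Gamma_ky_k+e_k,\qquad\text{where}\quad\sum_k\|e_k\|_p^2\to0. \tag{9}
$$

*Then $S_N(t)\to\int_0^td\Gamma\diamond_Iy+\int_0^tGy\,d\tau$ in $L^q$.*

*Proof.* By (8), $y$ is a signal and

$$
\tilde y_k=\int_{[0,t]}\mu(d\tau)\big(u(t_{k+1}-\tau)-u(t_k-\tau)\big)=M_0\tilde u_k+a_k+b_k,
$$

where the three terms come from $\tau=0$, $0<\tau\le\Delta_k$ and $\tau>\Delta_k$. Since $M$ is Lipschitz near zero, $\|a_k\|_p=O(\Delta_k)$. The term $b_k$ involves $u$ only before time $t_k$, so it is $\mathcal F_{t_k}$-measurable. Also $\|b_k\|_2=o(1)$, by the uniform mean-square continuity of $u$ on $(-\infty,t]$.

Define
$$\xi_k:=\tilde\Gamma_k(M_0\tilde w_k+b_k)+(\tilde\Gamma_kM_0\tilde\Gamma_k-2G\Delta_k)\,y_k.$$
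Substituting into $S_N=\sum_k\tilde\Gamma_k(y_k+\frac12\tilde y_k)$ gives

$$
S_N(t)=\sum_k\big(\tilde\Gamma_ky_k+Gy_k\Delta_k\big)+\frac12\sum_k\xi_k+\frac12\sum_k\tilde\Gamma_k(M_0e_k+a_k).
$$

The first sum converges in $L^2$ to the stated limit, because $y$ is mean-square continuous.

For the second sum, $(\tilde\Gamma_k,\tilde w_k)$ is independent of $\mathcal F_{t_k}$, with $\mathbb E\tilde\Gamma_k=0$, $\mathbb E[\tilde\Gamma_kM_0\tilde w_k]=0$ and $\mathbb E[\tilde\Gamma_kM_0\tilde\Gamma_k]=2G\Delta_k$. So the $\xi_k$ are martingale differences, and they are orthogonal in $L^2$. Independence also gives
$$\|\xi_k\|_2=O(\Delta_k)+O(\Delta_k^{1/2})\|b_k\|_2=o(\Delta_k^{1/2}).$$
Hence $\|\sum_k\xi_k\|_2^2=\sum_ko(\Delta_k)\to0$.

For the third sum, $1/q=1/4+1/p$ and $\|\tilde\Gamma_k\|_4^2=O(\Delta_k)$. The Hölder and Cauchy–Schwarz inequalities bound its $L^q$ norm by
$$\Big(\sum_k\|\tilde\Gamma_k\|_4^2\Big)^{1/2}\Big(\sum_k\|M_0e_k+a_k\|_p^2\Big)^{1/2}\to0.\qquad\blacksquare$$

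### C. Proof of Theorem 1

*1) (b) ⇔ (c).* The map $f\mapsto\int_0^tf\,dv$ is bounded and linear on deterministic $f\in L^2[0,t]$, so it commutes with integration over a parameter. Thus (6) gives $\mathcal H\,dv=\mathcal M\,dv+(MG)\star(\mathcal H\,dv)$. With $z:=y-\mathcal H\,dv$, this becomes

$$
z-(MG)\star z=y-\mathcal M\,dv-(MG)\star y.
$$

Given $du=dv+Gy\,dt$, the right side vanishes exactly when $y=\mathcal M\,du$. The left side vanishes exactly when $z=0$, by Gronwall's inequality applied to $\|z(t)\|_2$.

By Lemma 1 in Appendix A, (c) has a unique solution, and its $y$ is continuous in $L^4$. So is its $u$, by (4).

*2) (b) ⇒ (a).* Here

$$
e_k=\int_{t_k}^{t_{k+1}}d\Gamma\diamond_I(y-y_k)+\int_{t_k}^{t_{k+1}}Gy\,d\tau.
$$

By (4) and the $L^4$ continuity of $y$, we have $\|e_k\|_4=o(\Delta_k^{1/2})$. Proposition 1 with $p=4$ gives $S_N(t)\to r(t)$ in mean square.

*3) (a) ⇒ (b).* Let $\delta_k:=\tilde r_k-\frac12\tilde\Gamma_k(y_k+y_{k+1})$ be the error of $S_N$ on the $k$th subinterval. We show that $\sum_k\|\delta_k\|_2^2\to0$ by the Saks–Henstock argument.

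Given $\varepsilon>0$, choose $\eta>0$ such that $\|r(t)-S_N(t)\|_2\le\varepsilon$ on every partition of mesh below $\eta$. Fix such a partition and a set $J$ of its subintervals. Refine the subintervals outside $J$ indefinitely. The error on each of them tends to zero, as we see by subtracting (5) at its two endpoints. Therefore $\|\sum_{k\in J}\delta_k\|_2\le\varepsilon$.

It follows that $\|\sum_k\pm\delta_k\|_2\le2\varepsilon$ for every choice of signs. Averaging the square over all choices cancels the cross terms and gives $\sum_k\|\delta_k\|_2^2\le4\varepsilon^2$.

Now $e_k=\delta_k+\frac12\tilde\Gamma_k\tilde y_k$, and
$$\|\tilde\Gamma_k\tilde y_k\|_{4/3}\le\|\tilde\Gamma_k\|_4\|\tilde y_k\|_2=o(\Delta_k^{1/2}).$$
So (9) holds with $p=4/3$. Proposition 1 identifies $r(t)=\lim S_N(t)$ as $\int_0^td\Gamma\diamond_Iy+\int_0^tGy\,d\tau$, which is (b). $\blacksquare$

## VII. The Loop Gain Operator & the Stability Criterion

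### A. Covariance Equations

By Theorem 1 and Lemma 1, under either interpretation the loop has a unique solution, and it satisfies

$$
y(t)=\int_0^tF(t-\tau)\,dv(\tau),\qquad dv=dw+\operatorname{diag}(y)\,d\gamma. \tag{10}
$$

The difference $u-v$ is either zero or $\int Gy\,d\tau$. Its increments over a time $h$ are $O(h)$ in $L^2$, so it does not affect the limits defining $\mathbf U$ and $\mathbf R$. The isometry (3) and Assumption 4 then give

$$
\mathbf R=\mathbf\Gamma\circ\mathbf Y,\qquad
\mathbf U=\mathbf W+\mathbf R,\qquad
\mathbf Y(t)=\int_0^tF(\tau)\,\mathbf U(t-\tau)\,F^*(\tau)\,d\tau. \tag{11}
$$

In particular, $\mathbf U$ and $\mathbf R$ are also the covariances of $dv$ and $dv-dw$. These are the differentials $du_S$ and $dr_S$ on which [1] carries out the Stratonovich analysis (see also Appendix B).

### B. The Peak Variance

**Proposition 2.** *Under the assumptions of Theorem 2, if $\|F\|_{H^2}<\infty$, then*

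$$
\|\mathbf u\|_\infty=\sum_{k=0}^\infty\operatorname{tr}\mathbb L^k(\bar{\mathbf W}), \tag{12}
$$

*where both sides may be infinite.*

*Proof.* Let $\mathbb K_\tau X:=\mathbf\Gamma\circ(F(\tau)XF^*(\tau))$. Each $\mathbb K_\tau$ preserves the semidefinite order, and $\mathbb L=\int_0^\infty\mathbb K_\tau\,d\tau$ converges absolutely. By (11),
$$\mathbf U(t)=\mathbf W(t)+\int_0^t\mathbb K_\tau\mathbf U(t-\tau)\,d\tau.$$
Substitute this equation into itself repeatedly. Since $F$ and $\mathbf U$ are bounded on $[0,t]$, the remainder after $j$ steps is $O(C^j/j!)$. With $\mathbf W:=0$ at negative times, we obtain

$$
\mathbf u(t)=\sum_{k=0}^\infty\int_{[0,\infty)^k}\operatorname{tr}\big[\mathbb K_{\tau_1}\cdots\mathbb K_{\tau_k}\mathbf W(t-\tau_1-\dots-\tau_k)\big]\,d\tau_1\cdots d\tau_k.
$$

Each integrand is nonnegative and increases to $\operatorname{tr}[\mathbb K_{\tau_1}\cdots\mathbb K_{\tau_k}\bar{\mathbf W}]$ as $t\to\infty$. Monotone convergence gives (12). $\blacksquare$

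### C. Proof of Theorem 2

*1) If.* Since $\rho(\mathbb L)<1$, the sum $\kappa:=\sum_k\operatorname{tr}\mathbb L^k(I)$ is finite. We have $\bar{\mathbf W}\le\|\mathbf w\|_\infty I$ and $\mathbf U\le\|\mathbf u\|_\infty I$. So (11) and (12) give

$$
\|\mathbf r\|_\infty\le\|\mathbf u\|_\infty\le\kappa\|\mathbf w\|_\infty,\qquad
\|\mathbf y\|_\infty\le\|F\|_{H^2}^2\|\mathbf u\|_\infty.
$$

*2) Only if.* Take $\mathbf W=I$. Then $\mathbf U\ge I$, and (11) gives $\|F\|_{H^2}^2\le\|\mathbf y\|_\infty<\infty$. Proposition 2 now applies. Its series converges, so $\mathbb L^k(I)\to0$.

The operator $\mathbb L$ preserves the order on Hermitian matrices. Hence, for every Hermitian $X$,
$$-|X|\,\mathbb L^k(I)\le\mathbb L^k(X)\le|X|\,\mathbb L^k(I).$$
Such matrices span $\mathbb C^{n\times n}$, so $\mathbb L^k\to0$. This means $\rho(\mathbb L)<1$. $\blacksquare$

## VIII. Conclusion

The criterion of Filo and Bamieh expresses the convergence of the series (12), whose sum is the peak variance of $du$. The Stratonovich correction comes from the atom at zero delay in (8). These two facts prove the criterion under both interpretations, and they show that $M$ needs to be Lipschitz only near zero, provided it is right-continuous and locally of bounded variation.

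## References

[1] M. Filo and B. Bamieh, "An input-output approach to structured stochastic uncertainty in continuous time," arXiv:1806.09091, 2018.

[2] B. Bamieh and M. Filo, "An input-output approach to structured stochastic uncertainty," arXiv:1806.07473, 2018.

[3] J. C. Willems and G. L. Blankenship, "Frequency domain stability criteria for stochastic systems," *IEEE Trans. Automat. Control*, vol. 16, 1971.

[4] A. El Bouhtouri and A. J. Pritchard, "Stability radii of linear systems with respect to stochastic perturbations," *Systems Control Lett.*, vol. 19, 1992.

[5] J. A. D. Appleby, X. Mao, and M. Riedle, "Geometric Brownian motion with delay: mean square characterisation," *Proc. Amer. Math. Soc.*, vol. 137, pp. 339–348, 2009.

[6] J. A. D. Appleby and W. Tai, "Mean-square stability of multidimensional stochastic differential equations with delayed diffusion," arXiv:2611.41575.

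[7] C. Briat, "Covariance systems on Hilbert spaces," arXiv:2612.42325.

[8] P. Protter, "Volterra equations driven by semimartingales," *Ann. Probab.*, vol. 13, 1985.

[9] K. Twardowska, "Approximation theorems of Wong–Zakai type for stochastic differential equations in infinite dimensions," *Dissertationes Math.*, vol. 325, 1993.

[10] W. Lee, J. Jang, and H. Park, "Wong–Zakai convergence and FNO learning for stochastic Volterra equations," arXiv:2610.18939.

[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[12] R. G. Bartle, *A Modern Theory of Integration*. Amer. Math. Soc., 2001.

[13] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

## Appendix

### A. Existence & Uniqueness for the Itô Equation

The following is the standard contraction argument.

**Lemma 1.** *Let $F$ be measurable and locally bounded, and let Assumptions 2–4 hold. Then exactly one signal $y$ satisfies (10), and it is continuous in $L^4$.*

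*Proof.* Fix $T>0$ and $p\in\{2,4\}$. Let $X_p$ be the Banach space of adapted, $L^p$-continuous processes on $[0,T]$, with norm $\|y\|_{X_p}:=\sup_te^{-\lambda t}\|y(t)\|_p$. Let $\Phi y$ be the integral in (10), and extend $F$ by zero to negative times. By (4),

$$
\|\Phi y(t)-\Phi y(s)\|_p^2\le C_y\int_0^T|F(t-\tau)-F(s-\tau)|^2\,d\tau.
$$

Translation is continuous in $L^2$, so $\Phi$ maps $X_p$ into itself. Again by (4),

$$
\|\Phi y(t)-\Phi y'(t)\|_p^2\le C\int_0^t\|y-y'\|_p^2\,d\tau\le\frac{Ce^{2\lambda t}}{2\lambda}\|y-y'\|_{X_p}^2,
$$

with $C$ independent of $\lambda$. So $\Phi$ is a contraction for large $\lambda$. The case $p=4$ gives existence, and the case $p=2$ gives uniqueness. Since $T$ is arbitrary, the lemma follows. $\blacksquare$

### B. The Variance of a Differential

This appendix explains the choice of definition (2) and is not used in the proofs. In [1], the relation $\mathbb E[du\,du^*]=\mathbf U\,dt$ is also written as $\mathbb E[u(t)u^*(t)]=\int_0^t\mathbf U$. The two forms agree for $u$ and $r$ in the Itô loop, and for $v$ and $v-w$ in the Stratonovich loop. The integrated form cannot be applied to the Stratonovich signal $u$ itself, because the criterion would then be false.

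To see this, take $n=1$, $\mathbf\Gamma=1/4$, $G=1/8$ and $H(t)=(1+t)^{-3/4}$. Define $M$ by (6). Then $M_0=1$, consistently with the value of $G$, and
$$M'=H'-GM-G\,H'\star M.$$
Since $\int_0^\infty|H'|=1$, we have $|M|'\le|H'|$ whenever $|M|$ equals its running maximum. Thus $|M|\le2$, so $M'$ is bounded and $M$ is Lipschitz.

Both conditions of Theorem 2 hold, with $\|H\|_{H^2}^2=2$ and $\rho(\mathbb L)=1/2$. Yet for $\mathbf W=1$, Theorem 1(c) and (3) give

$$
\mathbb E[u(t)^2]\ge\int_0^t\Big(1+G\int_0^sH\Big)^2ds\ge\frac{t^{3/2}}6.
$$

So $\mathbb E[u(t)^2]$ is not the integral of a bounded function.
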